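# Low-rank matrix recovery via self-tuned regularized nuclear norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much must be known in order to choose the parameter of regularized nuclear norm minimization (RNNM) from data $\boldsymbol b=\mathcal A(X)+\boldsymbol n$ with arbitrary noise. The choice suggested by the known error bound involves the rank, the noise level, and a coefficient of the robust null space property. We show that any one of these three quantities is enough, and that no decoder can do with none of them. The coefficient is bounded under the sharp conditions on the restricted isometry constant $\delta_{tk}$, for $t$ in any bounded range. This gives a rule that uses only $\mathcal A$ and $\boldsymbol b$, solves logarithmically many convex programs, and attains the usual robust error bound for all admissible ranks and all noise levels at once. No single convex objective has this property. More generally, we determine the order of the best error constant under arbitrary prior knowledge of the three quantities, and we attain it by selecting one RNNM solution.

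## 1 Introduction

Low-rank matrix recovery asks for a matrix $X\in\mathbb R^{n_1\times n_2}$ of exactly or approximately low rank, given
$$\boldsymbol b=\mathcal A(X)+\boldsymbol n,$$
where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is a known linear map and $\|\boldsymbol n\|_2\le\epsilon$. The standard convex approach [2, 3] is the nuclear norm minimization (NNM) model
$$\min_Y\ \|Y\|_*\quad\text{s.t.}\quad\|\boldsymbol b-\mathcal A(Y)\|_2\le\epsilon .\tag{1.1}$$
Let $X_{[k]}$ be a best rank-$k$ approximation of $X$. The benchmark for an estimate $\widehat X$ is the bound
$$\|\widehat X-X\|_F\le C_1e_k(X)+C_2\epsilon,\qquad e_k(X):=\frac{\|X-X_{[k]}\|_*}{\sqrt k}.\tag{1.2}$$
Such bounds are usually derived from one of the following two properties.

**Definition 1.1** ([3]). The restricted isometry constant (RIC) $\delta_k$ of $\mathcal A$ is the least $\delta\ge0$ such that $\big|\|\mathcal A(H)\|_2^2-\|H\|_F^2\big|\le\delta\|H\|_F^2$ whenever $\operatorname{rank}H\le k$.

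**Definition 1.2** (cf. [1, 7]). A matrix $H$ *obeys* $N(k,\beta,\gamma)$ if
$$\|H_{[k]}\|_F\le\beta\|\mathcal A(H)\|_2+\gamma\, e_k(H).$$
The map $\mathcal A$ has the robust null space property $\mathrm{RNSP}(k,\beta,\gamma)$ if every $H$ does.

By Cai and Zhang [4] and Zhang and Li [5], the solutions of (1.1) satisfy (1.2) when $tk\ge2$ is an integer and
$$\delta_{tk}<\delta^*(t):=\begin{cases}t/(4-t),&0<t\le4/3,\\ \sqrt{(t-1)/t},&t>4/3.\end{cases}\tag{1.3}$$
These conditions are sharp. In computations, (1.1) is often replaced by the RNNM model
$$\min_Y\ \|Y\|_*+\frac1{2\lambda}\|\boldsymbol b-\mathcal A(Y)\|_2^2 .\tag{1.4}$$
Wang, Zhang and Wang [1] showed that under $\mathrm{RNSP}(k,\beta,\gamma)$ with $\gamma<1$, the error of (1.4) is at most a $\gamma$-dependent multiple of
$$e_k(X)+\beta^2\sqrt k\,\lambda+\frac{\epsilon^2}{\sqrt k\,\lambda}.$$
This takes the form (1.2) when
$$\lambda\asymp\frac{\epsilon}{\beta\sqrt k}.\tag{1.5}$$
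They point out that a choice depending on $k$, $\beta$ and $\epsilon$ is impractical, and that the RNSP of a given map is not known to be verifiable. R. Y. Zhang [6] has since treated (1.4) on the whole range (1.3), with $\lambda$ tied to the spectral norm $\|\mathcal A^*(\boldsymbol n)\|$, which is also unknown. This leads to our question.

> Which of the three quantities in (1.5) does one really have to know?

Two partial answers are available. The noise level alone is enough, by (1.1). The product $\beta\sqrt k$ alone is also enough. Indeed, Petersen and Jung [8] proved (for sparse vectors) that the square-root model [9]
$$\min_Y\ \|Y\|_*+\tau\|\boldsymbol b-\mathcal A(Y)\|_2\tag{1.6}$$
is robust at every noise level when $\tau$ is a suitable multiple of $\beta\sqrt k$. Their bound deteriorates when $\tau$ is too large. Given $\beta$ and unlimited time, one could find the largest admissible $k$ from $\mathcal A$, but computing isometry and null space constants is NP-hard already for vectors [10].

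Other methods need additional assumptions. Equality-constrained minimization has no parameter, but its robustness rests on a quotient property [11, 12] that (1.3) does not imply. The tuning-free estimator of [13] is analyzed for Gaussian noise. Closest to our method are the adaptations of Lepskii's comparison principle [14] to the Lasso. Chichignoud, Lederer and Wainwright [15] obtain sup-norm bounds under an $\ell_\infty$ restricted eigenvalue condition. Derumigny [16] adapts to the sparsity under Gaussian noise, assuming that the design condition holds on the entire search range. In our setting the noise is arbitrary, and the range of ranks on which the map behaves well is itself unknown.

We obtain two main results. First, $\beta$ alone is enough. We also show that (1.3) gives $\beta\le\max\{5,\sqrt{2t}\}$, so the RNNM model can be tuned efficiently under the sharp RIC conditions with neither $k$ nor $\epsilon$ given. The factor $\sqrt t$ is optimal, and every single convex objective loses a factor of order $\sqrt K$ when it has to serve all ranks up to $K$. Second, for fixed $\gamma$ and any finite set of candidate triples $(k,\beta,\epsilon)$, we find the order of the best error constant over all decoders. Both results rest on one observation: the RNSP need only be checked on the differences of the computed solutions.

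Section 2 collects notation and lemmas. Section 3 treats unknown rank and noise level, Section 4 treats general prior knowledge, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Notations

We take $n_1\le n_2$. "Rank-$k$" means rank at most $k$, and $H_{[k]}=H$ if $k\ge n_1$. A *decoder* is any function of $(\mathcal A,\boldsymbol b)$.

Every solution of (1.1) or (1.6) solves (1.4) for some $\lambda\ge0$, where $\lambda=0$ stands for a least-squares solution of minimal nuclear norm. For (1.1) this is Lagrange duality. For a solution $Y$ of (1.6), the optimality conditions give $\lambda=\|\boldsymbol b-\mathcal A(Y)\|_2/\tau$. Selecting among such solutions is therefore a way of choosing $\lambda$.

The singular values of $H-H_{[k]}$ are at most $\|H_{[k]}\|_F/\sqrt k$. Hence $\|H-H_{[k]}\|_F^2\le\|H_{[k]}\|_F\,e_k(H)$, and
$$\|H\|_F\le\|H_{[k]}\|_F+\tfrac12e_k(H).\tag{2.1}$$
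For $j\le k$ we have $e_k(H)\le\sqrt{j/k}\,e_j(H)$, so for each $H$,
$$N(k,\beta,\gamma)\ \Longrightarrow\ N\big(j,\beta,\gamma\sqrt{j/k}\big).\tag{2.2}$$
Both $\|H_{[k]}\|_*$ and $\|H_{[k]}\|_F$ are norms of $H$. Mirsky's inequality $\|X+H\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(H)|$ gives
$$\|X+H\|_*\ge\|X\|_*-2\|X-X_{[k]}\|_*+\|H\|_*-2\|H_{[k]}\|_*.\tag{2.3}$$

We use two published results.

**(P)** [4, Lemma 1.1] Let $j$ be a positive integer. If $\|\boldsymbol w\|_\infty\le\alpha$ and $\|\boldsymbol w\|_1\le j\alpha$, then $\boldsymbol w$ is a convex combination of $j$-sparse vectors $\boldsymbol v$ supported in $\operatorname{supp}\boldsymbol w$, with $\|\boldsymbol v\|_\infty\le\alpha$ and $\|\boldsymbol v\|_1=\|\boldsymbol w\|_1$.

**(G)** [3, Theorem 2.3] For $0<\eta<1$ and $j\ge1$ there is a map with $\delta_j\le\eta$ and $m=O_\eta(jn_2)$.

### 2.2 Three key lemmas

The first lemma shows that under (1.3) a value of $\beta$ is available in advance.

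**Lemma 2.1.** *Let $tk\ge2$ be an integer and $\delta=\delta_{tk}<\delta^*(t)$. Then $\mathcal A$ has $\mathrm{RNSP}(k,\beta,\gamma)$ with $\gamma<1$, where*
$$\begin{aligned}\beta&=\frac1{\sqrt{1-\delta}}<\sqrt{2t},&\gamma&=\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}&&\text{if }t>4/3,\\ \beta&=5,&\gamma&=\sqrt{\frac{\delta}{t-(3-t)\delta}}&&\text{if }t\le4/3.\end{aligned}$$

These values of $\gamma$ are those of [1] and [6], and the improvement lies in $\beta$. The corresponding coefficient in [6] grows like $t^{-1/2}$ as $t\to0$. In [1, 6] it grows like $t$ near the threshold as $t\to\infty$. Case 1 below uses a two-dimensional estimate as in [17, Theorem 6.13], and Case 2 condenses the averaging argument of [5].

*Proof.* Let $H\ne0$, and put $p=tk$, $x=\|H_{[k]}\|_F$ and $y=e_k(H)$. Write the singular value decomposition as $H=U\operatorname{diag}(\boldsymbol h)V^T$, and set $A\boldsymbol w=\mathcal A(U\operatorname{diag}(\boldsymbol w)V^T)$. Define
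$$Q(\boldsymbol w,\boldsymbol w')=\langle A\boldsymbol w,A\boldsymbol w'\rangle-\langle\boldsymbol w,\boldsymbol w'\rangle,\qquad Q(\boldsymbol w)=Q(\boldsymbol w,\boldsymbol w).$$
Then $|Q(\boldsymbol w)|\le\delta\|\boldsymbol w\|_2^2$ for all $p$-sparse $\boldsymbol w$.

**Case 1:** $t>4/3$. The claim is immediate if $y=0$. Otherwise let $\alpha=\sqrt k\,y/(p-k)$ and $\Lambda=\{i>k:h_i>\alpha\}$, so that $|\Lambda|<p-k$. Let $\boldsymbol u$ be the restriction of $\boldsymbol h$ to $\{1,\dots,k\}\cup\Lambda$. By (P), $\boldsymbol h-\boldsymbol u$ is a convex combination of $(p-k-|\Lambda|)$-sparse vectors $\boldsymbol v$, supported off $\boldsymbol u$, with $\|\boldsymbol v\|_2\le y/\sqrt{t-1}$.

For $\boldsymbol v\neq0$, let $G$ be the Gram matrix of $A\boldsymbol u/\|\boldsymbol u\|_2$ and $A\boldsymbol v/\|\boldsymbol v\|_2$. Since $\|G-I\|\le\delta$, we have $(G_{11}-1)^2+G_{12}^2\le\delta^2$. This implies $|G_{12}|\le\delta G_{11}/\sqrt{1-\delta^2}$, and so
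$$|\langle A\boldsymbol u,A\boldsymbol v\rangle|\le\gamma y\,\|A\boldsymbol u\|_2^2/\|\boldsymbol u\|_2 .$$
Averaging over $\boldsymbol v$ gives
$$\|A\boldsymbol u\|_2\|A\boldsymbol h\|_2\ge\langle A\boldsymbol u,A\boldsymbol h\rangle\ge\|A\boldsymbol u\|_2^2\big(1-\gamma y/\|\boldsymbol u\|_2\big).$$
Therefore $x-\gamma y\le\|\boldsymbol u\|_2-\gamma y\le\|A\boldsymbol h\|_2/\sqrt{1-\delta}$. Finally, $1-\delta^2>1/t$ gives $\gamma<1$ and $1/(1-\delta)<2t$.

**Case 2:** $t\le4/3$. Here $k\ge2$. Let $\boldsymbol u$ be the restriction of $\boldsymbol h$ to $\{1,\dots,k\}$, and let $\boldsymbol v$ be any $k$-sparse vector supported off this set. Call a pair $(\mu,\nu)$ of nonnegative numbers *valid* if
$$|\mu Q(\boldsymbol u)+\nu Q(\boldsymbol u,\boldsymbol v)|\le\frac\delta t\Big[\mu(2-t)x^2+\nu\big(x^2+\|\boldsymbol v\|_2^2\big)\Big].$$
The valid pairs form a convex cone. We show that it contains $(1,1)$.

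List the entries of $\boldsymbol u$ and $\boldsymbol v$ in $k$ slots each, some possibly zero. Take integers $1\le a,c\le k$ with $a+c=p$. Let $\tilde{\boldsymbol u}$ keep $a$ slots of $\boldsymbol u$ and let $\tilde{\boldsymbol v}$ keep $c$ slots of $\boldsymbol v$, uniformly and independently. With $d_0=\sum_iQ(u_i\boldsymbol e_i)$ and $d_1=(Q(\boldsymbol u)-d_0)/(k-1)$, we have
$$\mathbb E\,Q(\tilde{\boldsymbol u})=\frac ak\big(d_0+(a-1)d_1\big).\tag{2.4}$$
In the identity
$$a^2Q(\tilde{\boldsymbol u}+\tilde{\boldsymbol v})-Q(c\tilde{\boldsymbol u}-a\tilde{\boldsymbol v})=p\big[(a-c)Q(\tilde{\boldsymbol u})+2aQ(\tilde{\boldsymbol u},\tilde{\boldsymbol v})\big],$$
both vectors on the left are $p$-sparse. Taking expectations and dividing by $pa/k$ gives
$$\Big|(a-c)\big(d_0+(a-1)d_1\big)+\frac{2ac}kQ(\boldsymbol u,\boldsymbol v)\Big|\le\frac\delta p\Big[(a-c)^2x^2+2ac\big(x^2+\|\boldsymbol v\|_2^2\big)\Big].$$
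Multiply this by $k-c$, and add $k-a$ times the same inequality with $a$ and $c$ exchanged. Since
$$(k-c)\big(d_0+(a-1)d_1\big)-(k-a)\big(d_0+(c-1)d_1\big)=(a-c)Q(\boldsymbol u),$$
the pair $\big((a-c)^2,\,2ac(2-t)\big)$ is valid.

The choice $a=\lceil p/2\rceil$ gives a valid pair with $\mu<\nu$. It remains to find a nonzero one with $\mu\ge\nu$. If $t>1$, the choice $a=k$ works, because $2-t\ge2(t-1)$. If $t\le1$, then (2.4) with $a=p$ gives $|d_0+(p-1)d_1|\le\delta x^2$, and averaging $Q(u_i\boldsymbol e_i-u_j\boldsymbol e_j)$ over $i\ne j$ gives $|d_0-d_1|\le\delta x^2$. The identity
$$Q(\boldsymbol u)=\tfrac1t\big(d_0+(p-1)d_1\big)-\big(\tfrac1t-1\big)(d_0-d_1)$$
then shows that $(1,0)$ is valid. Thus $(1,1)$ is valid in both cases.

We also have $\|A\boldsymbol u\|_2^2\le\frac32x^2$. This follows from $\delta<1/2$ if $t>1$, and from the validity of $(1,0)$ if $t\le1$.

Now apply (P) to $\boldsymbol h-\boldsymbol u$ with $j=k$ and $\alpha=\max\{x,y\}/\sqrt k$. The resulting vectors satisfy $\|\boldsymbol v\|_2^2\le y\max\{x,y\}$. Averaging the inequality for $(1,1)$ over them gives
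$$\sqrt{3/2}\;x\,\|A\boldsymbol h\|_2\ge\langle A\boldsymbol u,A\boldsymbol h\rangle\ge\kappa x^2-\frac\delta t\,y\max\{x,y\},\qquad\kappa=1-\frac{(3-t)\delta}t .$$
By (1.3), $\kappa>1/(4-t)>\delta/t$. Hence $\gamma^2=\delta/(t\kappa)<1$ and
$$x^2\le5x\|A\boldsymbol h\|_2+\gamma^2y\max\{x,y\}.$$
If $x\le\gamma y$, there is nothing to prove. Otherwise $\gamma\max\{x,y\}\le x$, and dividing by $x$ finishes the proof. ∎

The next lemma is the usual null space argument [7, 8], with two features that we need. It uses the RNSP at one matrix only, and it shows that the solution is itself nearly rank-$k$.

**Lemma 2.2.** *Let $X$ and $Y$ be any matrices such that $Y-X$ obeys $N(k,\beta,\gamma)$, where $\gamma<1$.*

*(a) If $Y$ solves (1.6) with $\tau=\omega\beta\sqrt k$ and $\omega\ge2$, then both $\|Y-X\|_F$ and $e_k(Y)+\omega\beta\|\boldsymbol b-\mathcal A(Y)\|_2$ are at most*
$$\frac3{1-\gamma}\big(e_k(X)+\omega\beta\|\boldsymbol b-\mathcal A(X)\|_2\big).$$

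*(b) If $Y$ solves (1.1) and $X$ is feasible for it, then both $\|Y-X\|_F$ and $e_k(Y)+\beta\epsilon$ are at most $\frac3{1-\gamma}(e_k(X)+\beta\epsilon)$.*

*Proof.* Put $H=Y-X$, $x=\|H_{[k]}\|_F$, $y=e_k(H)$, $s=e_k(X)$, and
$$u=\beta\|\boldsymbol b-\mathcal A(X)\|_2,\qquad v=\beta\|\boldsymbol b-\mathcal A(Y)\|_2,\qquad d=(\|Y\|_*-\|X\|_*)/\sqrt k.$$
The hypothesis, (2.3), and the bound $\|Y_{[k]}\|_*\ge\|X_{[k]}\|_*-\sqrt k\,x$ give, respectively,
$$x\le u+v+\gamma y,\qquad y\le x+2s+d,\qquad e_k(Y)\le x+s+d.\tag{2.5}$$

In (a), optimality gives $d\le\omega(u-v)$. Let $B=s+\omega u$. The first two inequalities yield $(1-\gamma)y+(\omega-1)v\le2s+(\omega+1)u$. As $\omega\ge2$, it follows that $(1-\gamma)(u+v+y)\le2B$.

In (b), we have $d\le0$ and $u,v\le\beta\epsilon$. With $B=s+\beta\epsilon$, we get $(1-\gamma)y\le2B$ and $x\le2B+\gamma y$.

In both cases $x,y\le2B/(1-\gamma)$. The claims follow from (2.1) and the last inequality in (2.5). ∎

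The last lemma compares two matrices that fit the data at different ranks.

**Lemma 2.3.** *Let $\|\boldsymbol b-\mathcal A(Y)\|_2\le\epsilon$ and $\|\boldsymbol b-\mathcal A(Y')\|_2\le\epsilon'$, and suppose that $Y-Y'$ obeys $N(k,\beta,\gamma)$. If $q=k'/k<1/\gamma$, then*
$$\|Y-Y'\|_F\le\frac{3+q}{2(1-\gamma q)}\Big(e_k(Y)+\sqrt q\,e_{k'}(Y')+\beta(\epsilon+\epsilon')\Big).$$

*Proof.* Let $H=Y-Y'$, $x=\|H_{[k]}\|_F$ and $z=e_k(Y)+\sqrt q\,e_{k'}(Y')$. Since $Y_{[k]}-Y'_{[k']}$ is rank-$(k+k')$, we have $\|H-H_{[k+k']}\|_*\le\sqrt k\,z$. The singular values of $H$ numbered $k+1,\dots,k+k'$ are at most $x/\sqrt k$, so $e_k(H)\le qx+z$. The hypothesis then gives $(1-\gamma q)x\le z+\beta(\epsilon+\epsilon')$. By (2.1), $\|H\|_F\le(1+q/2)x+z/2$, and the claim follows. ∎

## 3 Performance guarantee of RNNM model with unknown rank and noise level

The following rule takes $\mathcal A$, $\boldsymbol b$ and a number $\beta>0$.

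**Rule 1.**

1. For $l=0,1,\dots,\lfloor\log_4n_1\rfloor$, let $Y_l$ be any solution of (1.6) with $\tau_l=2^{l+2}\beta$.
2. Accept the level $l$ if $Y_l-Y_i$ obeys $N(4^l,\beta,1)$ for every $i<l$.
3. Return $\widehat X=Y_l$ for the largest accepted $l$.

Level $0$ is always accepted. Besides the convex programs, the rule needs $O(\log^2n_1)$ singular value decompositions.

**Theorem 3.1.** *Let $\boldsymbol b=\mathcal A(X)+\boldsymbol n$ with $X$ and $\boldsymbol n$ arbitrary. For every $k\le n_1$ and $\gamma<1$ such that $\mathcal A$ has $\mathrm{RNSP}(k,\beta,\gamma)$, the output of Rule 1 satisfies*
$$\|\widehat X-X\|_F\le\frac{80}{1-\gamma}\left(\frac{\|X-X_{[k]}\|_*}{\sqrt k}+2\beta\|\boldsymbol n\|_2\right).\tag{3.1}$$
*In particular, with $\beta=\max\{5,\sqrt{2T}\}$, the bound holds for every $k\le n_1$ that satisfies (1.3) for some $t\le T$, with $\gamma$ as in Lemma 2.1.*

**Remark 3.2.** The fixed value $\beta=5$ covers all the sharp conditions with $t\le12$, including $\delta_k<1/3$ (for $k\geq2$) and $\delta_{2k}<1/\sqrt2$. The rule is not given $k$, $t$, $\delta_{tk}$, $\gamma$ or $\|\boldsymbol n\|_2$. Nevertheless, (3.1) has the same factor $1/(1-\gamma)$ as the bound for known noise level in Lemma 2.2(b). The RNSP may well fail at the selected level, and the proof does not need it there. The same proof applies to $\ell_1$ regularization of sparse vectors.

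**Remark 3.3.** The $\ell_2$ noise model of [1] is essential. The error rate $\sqrt k\,\|\mathcal A^*(\boldsymbol n)\|$ of [3, 6] cannot be attained when both the rank and the noise level are unknown. To see this, let $\mathcal A$ be the identity and let $\boldsymbol b$ have $K$ singular values equal to one and the rest zero. Exact recovery at rank $K$ forces $\widehat X=\boldsymbol b$. For $X=0$, $k=1$ and $\boldsymbol n=\boldsymbol b$, the error is then $\sqrt K$, whereas $\|\mathcal A^*(\boldsymbol n)\|=1$.

The next theorem shows that neither the factor $\sqrt T$ nor the selection step can be removed.

**Theorem 3.4.**

*(a) Let $T\ge2$ and $K$ be integers, $0<\eta\le1/4$ and $2/\eta\le K\le n_1$. There is a map with $\delta_{TK}<\delta^*(T)$, $\delta_2\le2\eta$ and $m=O_\eta(TKn_2)$ for which the following holds. Every decoder that recovers all rank-$K$ matrices from noiseless data has error at least $\sqrt{4T/5}\,\|\boldsymbol n\|_2$ for $X=0$ and some $\boldsymbol n\ne0$.*

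*(b) There are absolute constants $c,K_0>0$ with the following property. Let $K_0\le K\le n_1$, let $m$ be such that some map into $\mathbb R^m$ has $\delta_{2K}\le1/10$, and let $F:\mathbb R^{n_1\times n_2}\times\mathbb R^m\to\mathbb R$ be convex. Suppose that for all $k\le K$, all maps with $\delta_{2k}\le1/2$, all rank-$k$ matrices $X$ and all $\boldsymbol n$, the problem*
$$\min_Y\ F\big(Y,\ \boldsymbol b-\mathcal A(Y)\big)$$
*has solutions, and all of them satisfy $\|Y-X\|_F\le C\|\boldsymbol n\|_2$. Then $C\ge c\sqrt K$.*

**Remark 3.5.** By (a), a decoder that exploits the condition of order $TK$ must amplify noise by a factor of order $\sqrt T$, even for a rank-one problem with a nearly isometric map. So no decoder can serve the whole family (1.3) with the noise constant proper to each member. The order $\sqrt K$ in (b) is attained by (1.6) with $\tau=4\sqrt K$, by Lemmas 2.1 and 2.2. Rule 1 achieves an absolute constant on the same class of problems.

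We now prove the two theorems.

*Proof of Theorem 3.1.* Put $s=e_k(X)$ and $u=\beta\|\boldsymbol n\|_2$. Choose $i$ with $4^i\le k<4^{i+1}$, so that $\omega:=\tau_i/(\beta\sqrt k)\in(2,4]$. By (2.2), every matrix obeys $N(4^i,\beta,1)$. Hence level $i$ is accepted, and the selected level $l$ is at least $i$.

If $l\le i+1$, then $2<\tau_l/(\beta\sqrt k)\le8$. Lemma 2.2(a) bounds the error by $3(s+8u)/(1-\gamma)$, which implies (3.1).

Suppose that $l\ge i+2$, and put $v=\beta\|\boldsymbol b-\mathcal A(Y_i)\|_2$. Lemma 2.2(a) gives
$$\max\big\{\|Y_i-X\|_F,\ e_k(Y_i)+\omega v\big\}\le\frac{3(s+\omega u)}{1-\gamma}.\tag{3.2}$$
Let $j=4^{l-1}$. Then $j>k$ and $\tau_l=8\beta\sqrt j$. Since level $l$ is accepted, $Y_l-Y_i$ obeys $N(4j,\beta,1)$, and hence $N(j,\beta,1/2)$ by (2.2). We may therefore apply Lemma 2.2(a) at order $j$, with $Y_i$ in the role of $X$. Together with (3.2), this gives
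$$\|Y_l-Y_i\|_F\le6\big(e_j(Y_i)+8v\big)\le\frac{48}\omega\big(e_k(Y_i)+\omega v\big)\le\frac{72(s+2u)}{1-\gamma}.$$
By (3.2) we also have $\|Y_i-X\|_F\le6(s+2u)/(1-\gamma)$. Adding the two bounds proves (3.1). The last assertion follows from Lemma 2.1. ∎

*Proof of Theorem 3.4.* (a) Let $H$ have $K$ singular values equal to $K^{-1/2}$ and the rest zero. Define
$$\mathcal S(W)=W-(1-T^{-1/2})\langle H,W\rangle H,$$
so that $\|\mathcal S(W)\|_F^2=\|W\|_F^2-(1-1/T)\langle H,W\rangle^2$. By (G), choose $\mathcal A_0$ with $\delta_{(T+1)K}\le\eta$, and let $\mathcal A=\mathcal A_0\circ\mathcal S$.

The map $\mathcal S$ raises the rank by at most $K$. For nonzero rank-$TK$ matrices $W$, the ratio $\|\mathcal A(W)\|_2^2/\|W\|_F^2$ therefore lies in $[3/(4T),\,5/4]$. Thus $\delta_{TK}\le1-3/(4T)<\sqrt{1-1/T}$. For rank-2 matrices $W$ we have $\langle H,W\rangle^2\le(2/K)\|W\|_F^2\le\eta\|W\|_F^2$, which gives $\delta_2\le2\eta$.

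The decoder returns $H$ on the data $\mathcal A(H)$. The same data arise from $X=0$ and $\boldsymbol n=\mathcal A(H)$. The error is then $1$, while $0<\|\boldsymbol n\|_2^2\le5/(4T)$.

(b) Let $\mathcal A_0$ have $\delta_{2K}\le1/10$, and put $r=196$ and $K_0=197r$. Let $P$ be the diagonal matrix with ones in the first $r$ positions. Let $D$ be the diagonal matrix with the value $14r/(K-r)$ in the next $K-r$ positions. All other entries are zero. Then
$$\|D\|_F=\frac{14r}{\sqrt{K-r}}\le\sqrt r=\|P\|_F .$$

We use the following observation. Suppose that $k\le r$, that a linear map $\mathcal L$ takes values in $\operatorname{span}\{P,D\}$, and that $\|\mathcal L(Y)\|_F\le\|Y\|_F/7$ for all rank-$2k$ matrices $Y$. Then $\mathcal A_0\circ(I-\mathcal L)$ has $\delta_{2k}\le1/2$. Indeed, $Y-\mathcal L(Y)$ is rank-$2K$, and $0.9(6/7)^2>1/2$ and $1.1(8/7)^2<3/2$.

Let $X_0=P+D$. The maps
$$\mathcal L_\pm(Y)=(D\pm P)\,\langle D,Y\rangle/\|D\|_F^2$$
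satisfy the observation with $k=r$, because $|\langle D,Y\rangle|/\|D\|_F^2\le\|Y\|_*/(14r)$ and $\|D\pm P\|_F\le\sqrt{2r}$. The corresponding measurement maps annihilate $X_0$ and $X_0-2P$, respectively. Exact recovery of the rank-$r$ matrices $0$ and $2P$ therefore gives
$$F(0,\boldsymbol 0)\le F(X_0,\boldsymbol 0),\qquad F(2P,\boldsymbol 0)\le F(X_0,\boldsymbol 0).\tag{3.3}$$

The rank-$K$ matrix $X_0$ is recovered exactly under $\mathcal A_0$. By the chain rule for subgradients, there is $(Z,\boldsymbol y)\in\partial F(X_0,\boldsymbol 0)$ with $Z=\mathcal A_0^*(\boldsymbol y)$. The subgradient inequality and (3.3) give $\langle Z,\pm P-D\rangle\le0$, that is, $|\langle Z,P\rangle|\le\langle Z,D\rangle$. Hence $W=P+\vartheta D$ is orthogonal to $Z$ for some $\vartheta\in[-1,1]$.

Finally, let $\mathcal L(Y)=W\langle P,Y\rangle/r$ and $\mathcal A=\mathcal A_0\circ(I-\mathcal L)$. For rank-2 matrices, $\|\mathcal L(Y)\|_F\le2\|Y\|_F/\sqrt r=\|Y\|_F/7$, so $\mathcal A$ has $\delta_2\le1/2$. Since $\langle W,Z\rangle=0$, we still have $\mathcal A^*(\boldsymbol y)=Z$. Thus $X_0$ is a solution for the map $\mathcal A$ and the data
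$$\boldsymbol b=\mathcal A(X_0)=(1-\vartheta)\mathcal A_0(D).$$
Reading these data as $X=0$ and $\boldsymbol n=\boldsymbol b$, we obtain
$$\sqrt r\le\|X_0\|_F\le C\|\boldsymbol b\|_2\le2\sqrt{1.1}\;C\,\frac{14r}{\sqrt{K-r}}.$$
This gives $C\ge c\sqrt K$. ∎

## 4 Optimal performance of RNNM model under general prior knowledge

Section 3 assumed that $\beta$ is known. We now allow arbitrary partial knowledge of the three quantities in (1.5). Fix $\gamma\in(0,1)$.

A *scenario* is a triple $\theta=(k,\beta,\epsilon)$, where $k$ is a positive integer and $\beta,\epsilon>0$. An instance $(\mathcal A,X,\boldsymbol n)$ *fits* $\theta$ if $\mathcal A$ has $\mathrm{RNSP}(k,\beta,\gamma)$ and $\|\boldsymbol n\|_2\le\epsilon$. Prior knowledge is a finite nonempty set $\mathcal F$ of scenarios. Compact ranges of $\beta$ and $\epsilon$ reduce to this case by rounding up to powers of two.

Let $C^*(\mathcal F)$ be the infimum of those $C$ for which some decoder achieves
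$$\|\widehat X-X\|_F\le C\big(e_k(X)+\beta\epsilon\big)\tag{4.1}$$
for every $(k,\beta,\epsilon)\in\mathcal F$ and every instance that fits it. The decoder may use unlimited computation. We will show that $C^*(\mathcal F)$ is governed by
$$\Pi(\mathcal F)=\max_{(k,\beta,\epsilon),\,(k',\beta',\epsilon')\in\mathcal F}\ \min\left\{\frac{\beta'}\beta,\ \frac\epsilon{\epsilon'},\ \frac k{(k-\gamma k')_+}\right\},\tag{4.2}$$
where $k/0=\infty$. Taking the two scenarios equal shows that $\Pi(\mathcal F)\ge1$.

**Rule 2.**

1. For each $\theta=(k,\beta,\epsilon)\in\mathcal F$, let $Y_\theta$ be a solution of (1.1), and put $R_\theta=e_k(Y_\theta)+\beta\epsilon$. Discard $\theta$ if (1.1) is infeasible.
2. Discard $\theta$ if $Y_\theta-Y_{\theta'}$ violates $N(k,\beta,\gamma)$ for some $Y_{\theta'}$ computed in step 1.
3. Return $Y_\theta$ for a remaining scenario with the least $R_\theta$, or $0$ if none remains.

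This requires one convex program for each noise level occurring in $\mathcal F$.

**Theorem 4.1.** *There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that Rule 2 achieves (4.1) with $C=C_\gamma\Pi(\mathcal F)$. If all ranks in $\mathcal F$ are at most $\gamma n_1/2$, then*
$$c_\gamma\,\Pi(\mathcal F)\le C^*(\mathcal F)\le C_\gamma\,\Pi(\mathcal F).$$
*The lower bound holds already for maps with $m=O_\gamma(k_{\max}n_2)$, where $k_{\max}$ is the largest rank in $\mathcal F$.*

**Corollary 4.2.** *Let $\boldsymbol a=(a_1,a_2,a_3)\ne\boldsymbol 0$. The constants $C^*(\mathcal F)$ are bounded, over all dimensions and all $\mathcal F$ on which $k^{a_1}\beta^{a_2}\epsilon^{-a_3}$ is constant, if and only if no two entries of $\boldsymbol a$ have opposite signs.*

**Remark 4.3.** Corollary 4.2 answers the question of Section 1: each of $k$, $\beta$ and $\epsilon$ is sufficient by itself. The parameters of (1.1), (1.4) and (1.6) correspond to $\boldsymbol a=(0,0,1)$, $(\frac12,1,1)$ and $(\frac12,1,0)$, respectively. In contrast, knowing the target accuracy $\beta\epsilon$ is not sufficient, and so neither is knowing nothing. This last fact is an analogue of Bakushinskii's theorem for ill-posed problems [18].

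Formula (4.2) identifies the only obstruction: one scenario has a larger rank, a worse coefficient $\beta$ and less noise than another. It also gives an exact threshold for approximate knowledge of the rank. If $\beta$ and $\epsilon$ are unrestricted, knowing $k$ up to a fixed factor smaller than $1/\gamma$ is sufficient. Two candidate ranks with ratio at least $1/\gamma$ already make $C^*$ unbounded.

*Proof of Theorem 4.1.* Write $\Pi=\Pi(\mathcal F)$.

**Upper bound.** Suppose the instance fits $\theta_0=(k_0,\beta_0,\epsilon_0)\in\mathcal F$. Then $\theta_0$ is never discarded, and Lemma 2.2(b) gives
$$\max\big\{\|Y_{\theta_0}-X\|_F,\ R_{\theta_0}\big\}\le\frac3{1-\gamma}\big(e_{k_0}(X)+\beta_0\epsilon_0\big).\tag{4.3}$$
Label $\theta_0$ and the selected scenario as $\theta=(k,\beta,\epsilon)$ and $\theta'=(k',\beta',\epsilon')$, in an order for which $k\le k'$. Put $H=Y_\theta-Y_{\theta'}$ and $R=R_\theta+R_{\theta'}\le2R_{\theta_0}$. Neither scenario was discarded, so $\pm H$ obeys both $N(k,\beta,\gamma)$ and $N(k',\beta',\gamma)$.

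**Case 1:** $\min\{\beta'/\beta,\ \epsilon/\epsilon'\}\le\Pi$. Then $\beta'\epsilon\le\Pi R$. Lemma 2.3, applied at order $k'$ with $q=k/k'\le1$, gives
$$\|H\|_F\le\frac2{1-\gamma}(R+\beta'\epsilon)\le\frac{4\Pi R}{1-\gamma}.$$

**Case 2:** $\min\{\beta'/\beta,\ \epsilon/\epsilon'\}>\Pi$. Then $\epsilon'<\epsilon$. By (4.2), the ratio $q=k'/k$ satisfies $q<1/\gamma$ and $1/(1-\gamma q)\le\Pi$. Lemma 2.3, applied at order $k$, gives
$$\|H\|_F\le\frac{2\Pi}\gamma\Big(e_k(Y_\theta)+\gamma^{-1/2}e_{k'}(Y_{\theta'})+2\beta\epsilon\Big)\le\frac{4\Pi R}{\gamma^{3/2}}.$$

Since $\|\widehat X-X\|_F\le\|H\|_F+\|Y_{\theta_0}-X\|_F$, the upper bound follows from (4.3) in both cases.

**Lower bound.** If $\Pi>1/(1-\gamma)$, take a maximizing pair in (4.2). It necessarily has $k'>k$ and $\beta'>\beta$. Otherwise take two equal scenarios. Either way $k\le k'$ and $\beta\le\beta'$, and the minimum $\pi$ in (4.2) for this pair is at least $(1-\gamma)\Pi$.

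Let $r=\max\{k',k/\gamma\}$ and $\rho=k+\lceil r\rceil\le n_1$. Let $H$ be diagonal, with $k+\lfloor r\rfloor$ entries equal to one, followed by $r-\lfloor r\rfloor$ and zeros. Define
$$g_j(W)=\|W_{[j]}\|_F-\gamma e_j(W).$$
Then $g_k(H)=\sqrt k-\gamma r/\sqrt k\le0$.

We construct a map with both null space properties. Put $M=4\sqrt\rho/\gamma$ and $J=\lceil9M^2/4\rceil$. By (G), choose $\mathcal A_0$ with $\delta_{2J}\le1/2$ and $O_\gamma(k'n_2)$ measurements. Lemma 2.1 and (2.1) give
$$\|E\|_F\le2\|\mathcal A_0(E)\|_2+\|E\|_*/M\qquad\text{for all }E.\tag{4.4}$$
Decompose any $W$ as $V+E$, with $V$ a multiple of $H$ and $E\perp H$, and define
$$\mathcal A(W)=\left(\frac2{\beta'}\,\frac{\langle H,W\rangle}{\|H\|_F},\ \ \frac{4M}\beta\,\mathcal A_0(E)\right).$$

Since $V$ is rank-$\rho$, (2.3) gives $\|W\|_*\ge\|V\|_*+\|E\|_*-2\sqrt\rho\,\|E\|_F$. For $j\le\rho$ we also have
$$\|W_{[j]}\|_*\le\|V_{[j]}\|_*+\sqrt\rho\,\|E\|_F,\qquad\|W_{[j]}\|_F\le\|V_{[j]}\|_F+\|E\|_F.$$
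Combining these with (4.4) and $M\ge\sqrt j/\gamma+3\sqrt\rho$, we obtain
$$g_j(W)\le g_j(V)+\frac\gamma{\sqrt j}\big(M\|E\|_F-\|E\|_*\big)\le g_j(V)+\frac\beta2\|\mathcal A(W)\|_2 .$$
Now $g_k(V)\le0$ and $g_{k'}(V)\le\|V\|_F\le\frac{\beta'}2\|\mathcal A(W)\|_2$. Hence $\mathcal A$ has both $\mathrm{RNSP}(k,\beta,\gamma)$ and $\mathrm{RNSP}(k',\beta',\gamma)$.

Let $\alpha=\beta'\epsilon/(2\|H\|_F)$, and set
$$X=-\alpha H_{[k]},\qquad X'=\alpha(H-H_{[k]}),\qquad\boldsymbol b=\mathcal A(X').$$
Since $\|\boldsymbol b-\mathcal A(X)\|_2=\epsilon$, these data arise from $X$ in the first scenario and from $X'$ in the second. We have $e_k(X)=0$. If $r=k'$, then $e_{k'}(X')=0$ as well. Otherwise $r=k/\gamma$ and $r-k'\le k/(\gamma\pi)$, and $\|H\|_F\ge\sqrt r$ gives
$$e_{k'}(X')=\frac{\alpha(r-k')}{\sqrt{k'}}\le\frac{\beta'\epsilon}{2}\cdot\frac{r-k'}{\sqrt{rk'}}\le\frac{\beta'\epsilon}{2\sqrt\gamma\,\pi}.$$
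If a decoder achieves (4.1), the triangle inequality yields
$$\frac{\beta'\epsilon}2=\|X-X'\|_F\le C\big(\beta\epsilon+\beta'\epsilon'+e_{k'}(X')\big)\le\frac{C\beta'\epsilon}{\pi}\Big(2+\frac1{2\sqrt\gamma}\Big).$$
Therefore $C\ge(1-\gamma)\Pi/(4+\gamma^{-1/2})$. ∎

*Proof of Corollary 4.2.* If $\Pi(\mathcal F)>1/(1-\gamma)$, some pair in $\mathcal F$ has $k'>k$, $\beta'>\beta$ and $\epsilon'<\epsilon$. When no two entries of $\boldsymbol a$ have opposite signs, the monomial takes different values on such a pair. So $\Pi(\mathcal F)\le1/(1-\gamma)$ whenever the monomial is constant on $\mathcal F$, and the upper bound applies.

Otherwise $\boldsymbol a$ is orthogonal to some vector $(1,w_2,w_3)$ with $w_2,w_3>0$. The monomial then equals one at both $(1,1,1)$ and $(K,K^{w_2},K^{-w_3})$. For $K\ge1/\gamma$, this pair has $\Pi\ge\min\{K^{w_2},K^{w_3}\}$. Letting $K\to\infty$ with $n_1\ge2K/\gamma$ and applying the lower bound completes the proof. ∎

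## 5 Conclusion and future work

We have determined what must be known to tune the RNNM model under bounded noise. For fixed $\gamma$, any one of the rank, the noise level and the coefficient $\beta$ is enough, and (4.2) gives the cost of every other form of prior knowledge about them. Under the sharp RIC conditions with bounded $t$, a value of $\beta$ is available in advance, so the model can be tuned from the data alone without verifying the condition.

Two questions remain open. We have not optimized the constant in (3.1), and the bounds of Theorem 4.1 match only up to factors depending on $\gamma$, so the exact constants are unknown. Also, one convex program is not enough and about $\log_4n_1$ are, but we do not know whether logarithmically many are necessary.
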